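# THE ORDER OF AN AND/OR CHAIN OF MAJORITIES WITH LONG RUNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bruce and Easdown showed that every predicate formed by successively conjoining or disjoining $m$ majorities, on disjoint blocks of $2n$ points, has order tending to infinity with $n$. We find this order, with its leading constant, when the connectives fall into a bounded or slowly growing number of long runs. If $\ln m=o(n)$ and the runs have lengths $m_1,\dots,m_k$, each at least $n^{1/2+\varepsilon}(\ln m)^7$, then the order is asymptotic to $\sum_j\sqrt{2n\ln m_j}$. In this range, therefore, the orders of the runs add.

*2020 Mathematics subject classification:* 68Q17, 41A17.

## 1. Introduction

Bruce and Easdown [5] extended the AND/OR Theorem of Minsky and Papert [7] to the $2^{m-1}$ chains
$$(\cdots((\psi_1\circ_2\psi_2)\circ_3\psi_3)\cdots)\circ_m\psi_m,\qquad \circ_i\in\{\wedge,\vee\},$$
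where the $\psi_i$ are majorities on disjoint blocks of $2n$ points. Their compactness argument shows that all these chains have unbounded order (threshold degree). It gives no rate and does not distinguish one chain from another.

For fixed $m$ the rate is now known to be $\Theta(\log n)$, by the construction of Beigel, Reingold and Spielman [3] and the lower bound of Sherstov [9], which improved that of O'Donnell and Servedio [8]. (Other predicates of order 1, with exponentially large coefficients, can have a conjunction of linear order [10].) For a conjunction of many majorities, the one-in-a-box theorem of [7] gives order $\Omega(\min\{m,\sqrt n\})$, and [11] generalizes this. Alman, Chan and Williams [1] give the upper bound $O(\sqrt{n\log m})$. We know of no earlier lower bound for these predicates that grows with the number of changes of connective.

We show that a chain with $k$ runs of equal connectives, of lengths $m_1,\dots,m_k$, has order
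$$(1+o(1))\sum_{j=1}^k\sqrt{2n\ln m_j},$$
provided that $\ln m=o(n)$, that each $m_j\ge n^{1/2+\varepsilon}(\ln m)^7$, and that $k$ does not grow too fast. When $m$ is polynomial in $n$, any $k\le n^{o(1/\log\log n)}$ is allowed. The constant appears to be new even for $k=1$. The exponent $1/2$ cannot be lowered, since a conjunction has order $O(m\log m\log n)$ by [3]. As a consequence, when $d^{1+\varepsilon}\le m\le e^{o(d)}$, the least block size for which all the chains have order greater than $d$ is asymptotic to $d^2/\ln m$.

The idea of making a polynomial grow one run at a time is Beigel's [2]. Growth next to the threshold cannot give additivity, however (see the closing remark). We measure growth far from the threshold, at a decreasing sequence of scales, and pass between real and complex points by the maximum principle.

## 2. Preliminaries

Let $m\ge2$, let $A_1,\dots,A_m$ be disjoint sets of $2n$ points, and let $\psi_i(X)$ be the statement $|X\cap A_i|\ge n$. As in [5], $\mathrm{AND/OR}(\psi_1,\dots,\psi_m)$ denotes the set of chains above. The *order* $\operatorname{ord}\psi$ is the least $d$ for which $\psi$ is a linear threshold function of predicates depending on at most $d$ points each.

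Fix a chain $\psi$ and put $\circ_1=\circ_2$. Its *runs* $J_1,\dots,J_k$ are the maximal intervals of indices on which $\circ_i$ is constant, and $m_j=|J_j|$. Let $\sigma_j$ be $1$ for a run of $\vee$ and $-1$ for a run of $\wedge$, and let $\sigma_0=-\sigma_1$. These signs alternate. Put
$$x_i=\begin{cases}|X\cap A_i|-n&\text{if }\circ_i=\wedge,\\ n-1-|X\cap A_i|&\text{if }\circ_i=\vee.\end{cases}$$
Each $x_i$ is at most $n$ and can take every integer value in $[-n,n-1]$. Write $I=\{0,\dots,n-1\}$. Coding TRUE and FALSE as $1$ and $-1$, we have:

$(*)$ *The value of $\psi$ is $\sigma_j$, where $J_j$ is the last run containing a negative coordinate, and is $\sigma_0$ if there is no such run.*

A real polynomial $Q(x_1,\dots,x_m)$ *represents* $\psi$ if it is nonzero and has this sign for every $X$. The Group Invariance Theorem yields the following.

**THEOREM 1** ([7], as applied in [5, Section 3]). *The order of $\psi$ is the least degree of a polynomial representing $\psi$.*

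We use Chebyshev's inequality in this form: if $p$ is real, $\deg p\le d$ and $|p|\le1$ on $[-1,1]$, then
$$|p(x)|\le\big(|x|+\sqrt{x^2-1}\big)^d\qquad(x\in\mathbb R,\ |x|\ge1).\tag{1}$$
For a signed measure $\nu$ on a finite set, write $\nu(p)=\sum\nu(x)p(x)$ and $\|\nu\|=\sum|\nu(x)|$. Like the construction in [1], the next result rests on the discrete Chebyshev polynomials.

**THEOREM 2** (Extrapolation). *Let $N\ge2$ be an integer.*

(a) *For each $B\ge1$ there is a polynomial $p$ of degree at most $\sqrt{(2N+1)\ln(B+1)}$ such that $|p|\le1/B$ on $\{0,\dots,N-1\}$, $p(-1)=1$, and $p\ge1$ on $(-\infty,-1]$.*

(b) *If $d+\sqrt N\le\delta N$ with $\delta<1$, there is a signed measure $\nu$ on $\{0,\dots,N-1\}$ such that $\nu(p)=p(-1)$ whenever $\deg p\le d$, and*
$$\|\nu\|\le\exp\frac{(d+\sqrt N+1)^2}{2(1-\delta)N}.$$

PROOF. Let $\Delta$ be the forward difference operator. By [12, Section 2.8], the polynomials $j!\,\Delta^j\big[\binom xj\binom{x-N}j\big]$, $0\le j<N$, are orthogonal on $\{0,\dots,N-1\}$, with squared norms $N\prod_{i=1}^j(N^2-i^2)/(2j+1)$. At $x=-1$ only one term of the difference survives, and it has modulus $(N+1)\cdots(N+j)$. Let $\varphi_j$ be the normalized polynomials, and put
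$$\Phi_d(x)=\sum_{j\le d}\varphi_j(x)\varphi_j(-1),\qquad\kappa_d=\Phi_d(-1).$$
Summing over $0\le x<N$, we have $\sum\Phi_d(x)^2=\kappa_d$, and $\sum\Phi_d(x)p(x)=p(-1)$ if $\deg p\le d$. By induction on $d$,
$$1+\kappa_d=1+\sum_{j=0}^d\frac{2j+1}N\prod_{i=1}^j\frac{N+i}{N-i}=\prod_{i=0}^d\frac{N+1+i}{N-i}.$$
Since $2(a-b)/(a+b)\le\ln(a/b)\le(a-b)/b$ for $a\ge b>0$, this gives
$$\frac{2(d+1)^2}{2N+1}\le\ln(1+\kappa_d)\le\frac{(d+1)^2}{N-d}.\tag{2}$$

For (a), let $d$ be the integer part of the stated bound. If $d\ge N$, take $p=\prod_{a=0}^{N-1}(a-x)/(a+1)$. Otherwise take $p=\Phi_d/\kappa_d$. By (2), $\kappa_d\ge B^2$, so $|p|\le1/B$ at the nodes. The zeros of each $\varphi_j$ lie in $[0,N-1]$, so $p\ge1$ on $(-\infty,-1]$.

For (b), let $s=\lfloor\sqrt N\rfloor$ and $\nu(x)=\Phi_{d+s}(x)\Phi_s(x)/\kappa_s$. Then $\nu(p)=p(-1)$ if $\deg p\le d$, and the Cauchy–Schwarz inequality gives $\|\nu\|^2\le\kappa_{d+s}/\kappa_s$. Now (2) shows that $\kappa_s\ge1$ and gives the required bound on $\kappa_{d+s}$. ∎

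For a complex number $t$, put
$$\rho(t)=|\operatorname{Im}\sqrt t|=\sqrt{(|t|-\operatorname{Re}t)/2}.$$
Thus $\rho$ vanishes on $[0,\infty)$, and $\rho(-y^2)=y$ for $y\ge0$. For $t\in\mathbb C^v$, put $\rho(t)=\max_j\rho(t_j)$ and $\|t\|=\max_j|t_j|$. The next two facts are standard, the second being a Bernstein–Walsh inequality.

**THEOREM 3** (Rounding and growth). *Let $F$ be a polynomial in $v$ variables of degree at most $D$, where $D$ is a positive integer.*

(a) *For each $t\in\mathbb R^v$ there is $t'\in\mathbb Z^v$ with $\|t-t'\|\le D$ and $|F(t)|\le(2D)^v|F(t')|$.*

(b) *If $|F|\le1$ on $[0,h]^v$, then $\ln|F(t)|\le2D\rho(t)/\sqrt{h-\|t\|}$ for all complex $t$ with $\|t\|<h$.*

PROOF. In (a), round one coordinate at a time. After a translation and reflection, the coordinate is some $s\in[0,1/2]$. Interpolate at the $2D$ nodes $1-D,\dots,D$. In modulus, the Lagrange coefficient of the node $a$ has numerator at most $(D-s)\prod_{b=1}^{D-1}(b^2-s^2)\le D!(D-1)!$ and denominator $(D-1+a)!(D-a)!\ge D!(D-1)!$. So each coordinate costs a factor of at most $2D$.

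In (b), write $t_j=h\sin^2(\theta_j+\mathrm i\gamma_j)$ with $\theta_j,\gamma_j$ real. We may suppose that $\gamma=\max|\gamma_j|>0$. Substituting $h\sin^2(\theta_j+w\gamma_j/\gamma)$ for the $j$th variable of $F$ gives an entire function of $w$, of exponential type at most $2D$ and bounded by $1$ on $\mathbb R$. Its modulus is therefore at most $e^{2D|\operatorname{Im}w|}$ [4, Theorem 6.2.4]. Hence $|F(t)|\le e^{2D\gamma}$. Finally,
$$\rho(t_j)=\sqrt h\,|\cos\theta_j|\sinh|\gamma_j|\ge\sqrt{h-|t_j|}\,|\gamma_j|.\qquad∎$$

The following two estimates, of Phragmén–Lindelöf type, will let us divide a chain in half.

**THEOREM 4** (Localization). *Let $u=\ln|F|$, where $F$ is a polynomial on $\mathbb C^v$. Let $r>0$ and $0<\delta\le1/100$.*

(a) *Let $\mu\ge0$ and $\delta^2r\le y\le\delta r$. Suppose that $u\le0$ on $[0,r^2]^v$, and that $u(t)\le\mu y$ whenever $\|t\|\le r^2$ and $\rho(t)\le y$. Then*
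$$u(t)\le(1+4\delta)\mu\rho(t)\qquad\text{for }\|t\|\le(\delta^3r)^2.$$

(b) *Let $0\le\lambda\le\Lambda$. Suppose that $u(t)\le\Lambda\rho(t)$ for $\|t\|\le r^2$, and that $u\le\lambda y$ on $[-y^2,0]^v$ for every $y\in[\delta^2r,\delta r]$. Then*
$$u(t)\le(\lambda+13\delta\Lambda)\rho(t)\qquad\text{for }\|t\|\le(\delta^3r)^2.$$

PROOF. For $\operatorname{Im}q>0$, let $\omega_h(q)=1-\theta/\pi$, where $\theta$ is the angle subtended at $q$ by $[-h,h]$. This function is positive and harmonic, is at least $1/2$ when $|q|\ge h$, and satisfies $\omega_h(\mathrm ia)\le2a/(\pi h)$.

Fix $t$ with $\|t\|\le(\delta^3r)^2$. Write $t_j=(\gamma_j+\mathrm i\alpha_j)^2$ with $\gamma_j$ real and $\alpha_j\ge0$, and let $\alpha=\max\alpha_j=\rho(t)$. Then $\alpha,|\gamma_j|\le\delta^3r$. Both assertions are immediate if $\alpha=0$, so suppose that $\alpha>0$.

For (a), consider the curve $t_j(w)=(\gamma_j+w\alpha_j/\alpha)^2$ on the rectangle $|\operatorname{Re}w|<r/2$, $0<\operatorname{Im}w<y$. There $\|t(w)\|\le r^2$ and $\rho(t(w))\le y$. So the subharmonic function $u(t(w))$ is at most $\mu y$ throughout, and it is at most $0$ on the bottom side. By the maximum principle,
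$$u(t(w))\le\mu\operatorname{Im}w+2\mu y\,\omega_{r/3}(w).$$
Taking $w=\mathrm i\alpha$ gives (a).

For (b), put $s=\delta^2r$, $H=\delta r/2$ and $b_j=\gamma_j/\sqrt{s^2-\alpha^2}$, so that $|b_j|\le2\delta$. Let $\Omega$ be the half-disc $|w|<H$, $\operatorname{Im}w>0$, with the segment $[\mathrm is,\mathrm iH]$ removed. Using the principal square root, define on $\Omega$
$$t_j(w)=\Big(\frac{\alpha_j}{\alpha}\,w+b_j\sqrt{s^2+w^2}\Big)^2,\qquad q(w)=w\sqrt{s^2+w^2}.$$
Then $t(\mathrm i\alpha)=t$ and $\|t(w)\|\le(2H)^2$. Adding the arguments of the two factors of $q$, in each quadrant, shows that $\operatorname{Im}q>0$ on $\Omega$. The boundary of $\Omega$ has three parts.

- On the real segment, every $t_j(w)\ge0$, so $u(t(w))\le0$.
- At a point $\mathrm iy$ of the slit, approached from either side, every $t_j(w)$ lies in $[-(1+2\delta)^2y^2,0]$. So $u(t(w))\le(1+2\delta)\lambda y$.
- On the arc, $u(t(w))\le2\Lambda H$ and $|q(w)|>H^2/2$.

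The maximum principle gives
$$u(t(w))\le(1+2\delta)\lambda\operatorname{Im}w+4\Lambda H\,\omega_{H^2/2}(q(w)).$$
At $w=\mathrm i\alpha$ the right side is at most $(1+2\delta)\lambda\alpha+(32/\pi)\delta\Lambda\alpha$, which proves (b). ∎

Our last preliminary concerns a single run. It uses product measures in the spirit of [6] and [11], but we need control of the norm of the measure involved, up to a small loss.

**THEOREM 5** (Amplification). *Let $E\ge1$, $T\ge640$ and $v\ge480ET^2$. Let $f$ be a real polynomial in $v$ variables, of degree at most $ET$, which is nonnegative on $I^v$ and has maximum $1$ there.*

(a) *Some $x\in(I\cup\{-1\})^v$ with at least one negative coordinate satisfies $|f(x)|\ge e^{-4E}$.*

(b) *Let $\nu,\nu'$ be signed measures of total mass $1$ on $I$ which agree on polynomials of degree at most $E$. Let $\|\nu'\|\le8$ and $\|\nu\|\le K$, where $K\ge8$. Suppose that $\nu(p)\le e^{-4E}$ for every $p$ obtained from $f$ by fixing all variables but one at values in $I$. Then $K\ln K\ge v/T^4$.*

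PROOF. Put $\epsilon=T^{-2}$ and choose $w\in I^v$ with $f(w)=1$. Given a finitely supported probability measure $\tau$, resample each coordinate of $w$ from $\tau$, independently with probability $a$. The expected value $g(a)$ of $f$ is a polynomial of degree at most $ET$, and $g(0)=1$. By (1),
$$\max_{\epsilon\le a\le1}|g(a)|\ge\Big(\frac{1-1/T}{1+1/T}\Big)^{ET}\ge e^{-3E}.\tag{3}$$

For (a), let $\tau$ be concentrated at $-1$. When $a\ge\epsilon$, the outcome in which nothing is resampled contributes at most $e^{-\epsilon v}\le e^{-480E}$ to $g(a)$. So some other outcome has $|f|\ge e^{-4E}$.

For (b), let $\tau=\frac12\big(|\nu|/\|\nu\|+|\nu'|/\|\nu'\|\big)$, so that $|\nu|\le2K\tau$ and $|\nu'|\le16\tau$. Let $\Psi(a)$ be the maximum of $\int f\,d(\mu_1\times\dots\times\mu_v)$ over probability measures $\mu_i\ge a\tau$ on $I$. Then $\Psi$ is nonincreasing and at most $1$, and $\Psi(\epsilon)\ge e^{-3E}$ by (3).

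Put $B=\lceil K\rceil$ and $s=\epsilon/(40B)$. Let $a\in[\epsilon/2,\epsilon]$, and let the $\mu_i$ attain $\Psi(a)$. Define
$$G(\theta)=\int f\,d\prod_{i=1}^v\big((1+s)\mu_i-s\nu'-\theta(\nu-\nu')\big).$$
At $\theta=s$ the factors are $(1+s)\mu_i-s\nu$. These are probability measures, since $2Ks\le a$. Substitute them for the $\mu_i$ one at a time. By the hypothesis on $\nu$, each substitution multiplies the integral of $f-e^{-4E}$ by at least $1+s$. Hence
$$G(s)\ge(1+s)^v\,\Psi(a)/2.$$

On the other hand, at most $T$ exponents in any monomial of $f$ exceed $E$, so $\deg G\le T$. For $|\theta|\le s/K$ the factors are probability measures bounded below by $(a-20s)\tau$, so $0\le G(\theta)\le\Psi(a-20s)$. By (1),
$$G(s)\le(2K)^T\,\Psi(a-20s).$$

Apply these two inequalities $B$ times, decreasing $a$ from $\epsilon$ to $\epsilon/2$. Taking logarithms,
$$\frac v{80T^2}\le Bv\ln(1+s)\le3E+B\big(\ln2+T\ln(2K)\big)\le\frac v{160T^2}+4TK\ln K.$$
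Thus $K\ln K\ge v/(640T^3)\ge v/T^4$. ∎

## 3. The main theorem

For a chain with run lengths $m_1,\dots,m_k$, put
$$W=\sum_{j=1}^k\sqrt{2n\ln m_j}.$$
We prove the following pair of bounds.

**THEOREM 6.** *Let $\psi\in\mathrm{AND/OR}(\psi_1,\dots,\psi_m)$ have run lengths $m_1,\dots,m_k$.*

(a) *Always, $\operatorname{ord}\psi\le\sum_j\sqrt{(2n+3)\ln(17km_j)}$.*

(b) *Let $0<\delta\le1/100$, $L=\lceil\log_2(2k)\rceil$ and $T=\delta^{-4L}W/\sqrt n$. If $W\le\delta^{8L}n$ and every $m_j\ge T^{13}\sqrt n$, then*
$$\operatorname{ord}\psi\ge(1+20\delta)^{-L}\big(W-5k\sqrt{n\ln T}\big).$$

The results announced in the introduction follow by choosing $\delta$.

**COROLLARY 7** (Additivity). *Fix $\varepsilon>0$ and let $n\to\infty$. Suppose that $\ln m=o(n)$ and that every $m_j\ge n^{1/2+\varepsilon}(\ln m)^7$. Suppose also that $k$ is bounded or, more generally, that $\ln(2k)\ln\ln(4k)=o(\ln(n/\ln m))$. Then $\operatorname{ord}\psi\sim W$.*

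PROOF. Let $g=\ln(n/\ln m)$, which tends to infinity, and take $\delta=1/g$. The hypothesis on $k$ gives $L\ln g=L\ln L+L\ln(g/L)=o(g)$. Thus $(1+20\delta)^L\to1$, and both $k$ and $\delta^{-L}$ are $e^{o(g)}$. It follows that eventually
$$W\le\sqrt2\,kne^{-g/2}\le\delta^{8L}n,\qquad T\le n^{o(1)}\sqrt{\ln m},$$
so Theorem 6(b) applies. Put $x=W/(k\sqrt n)\ge\sqrt{\ln n}$. Then $\ln T=\ln x+o(\ln n)=o(x^2)$, so the lower bound is $(1-o(1))W$. The upper bound is $(1+o(1))W$ because $\ln k=o(\ln n)$. ∎

A slightly weaker lower bound holds for polynomially many runs.

**COROLLARY 8.** *Given $0<\varepsilon\le1$ and $a>0$, there is $c>0$ such that the following holds for large $n$. If $k\le n^c$ and $n^{1/2+\varepsilon}\le m_j\le n^a$ for all $j$, then*
$$\tfrac18\,k^{1-\varepsilon}\sqrt{n\ln n}\le\operatorname{ord}\psi=O_a\big(k\sqrt{n\ln n}\big).$$

PROOF. Fix $\delta\le1/100$ with $1+20\delta\le2^\varepsilon$. Then $(1+20\delta)^L\le4k^\varepsilon$. For small enough $c$ we have $\delta^{-4L}\le T\le n^{\varepsilon/100}$. The hypotheses of Theorem 6(b) follow, and $W-5k\sqrt{n\ln T}\ge\frac12k\sqrt{n\ln n}$. The upper bound is Theorem 6(a). ∎

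**COROLLARY 9** (Block size in the AND/OR theorem). *Fix $\varepsilon>0$ and let $d\to\infty$, with $m\ge d^{1+\varepsilon}$ and $\ln m=o(d)$. The least block size $2n$ for which every member of $\mathrm{AND/OR}(\psi_1,\dots,\psi_m)$ has order greater than $d$ is asymptotic to $d^2/\ln m$.*

PROOF. In any chain, fix the coordinates belonging to the rarer connective at $0$, except that $x_1$ is fixed at $-1$ if it is among them. By $(*)$, what remains is a conjunction or disjunction of at least $m/2$ majorities. Suppose that $2n\sim\gamma d^2/\ln m$ for a fixed $\gamma>0$. Corollary 7, with $\varepsilon/4$ in place of $\varepsilon$, applies both to this restriction and to $\psi_1\wedge\dots\wedge\psi_m$. So the least order of a chain is asymptotic to $\sqrt\gamma\,d$. Finally, the order of each chain is nondecreasing in $n$, as one sees by fixing one point of each block inside $X$ and one outside. ∎

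PROOF OF THEOREM 6. We begin with (a). Let $p_j$ be given by Theorem 2(a) with $N=n+1$ and $B=16km_j$, and put $G_j=4\sum_{i\in J_j}p_j(x_i)$. Then $G_j\ge15/4$ if $J_j$ contains a negative coordinate, and $|G_j|\le1/(4k)$ otherwise. Let
$$P_j=\prod_{i\le j}(1+G_i)>0,\qquad Q=\sigma_0+\sum_{j=1}^k\sigma_jG_jP_{j-1}.$$
If no coordinate is negative, then $|Q-\sigma_0|\le e^{1/4}-1<1/3$. Otherwise let $J_j$ be the last run containing a negative coordinate. The terms preceding the $j$th, including $\sigma_0$, have total modulus at most $\prod_{i<j}(1+|G_i|)\le2P_{j-1}$. The terms following it have total modulus at most $P_j/3$. Since $G_j>2+(1+G_j)/3$, the $j$th term decides the sign. So $Q$ represents $\psi$, and $\deg Q\le\sum\deg p_j$.

We turn to (b). Put $E=\delta^{4L}\sqrt n$ and $D=\lfloor W\rfloor$. Since $m_1\ge2$ we have $W\ge\sqrt n$, and the hypotheses give
$$10^{8L}\le T\le E,\qquad E\le D\le W=ET\le E^2,\qquad m_j\ge T^{13}E.$$
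As $k+1\le2^L\le E^{1/26}$, they also give
$$(k+1)\ln(2D)\le E.\tag{4}$$
Let $Q$ represent $\psi$. We may suppose that $\deg Q\le D$, since otherwise its degree already exceeds $W$.

A *prefix of length $a$* is an assignment $z$ of integers in $[-n,n-1]$ to the variables of $J_1,\dots,J_a$, such that $Q$ has sign $\sigma_a$ on the extensions of $z$ by values in $I$. Let $M(z)$ be the maximum of $|Q|$ over those extensions. The empty assignment is a prefix of length $0$.

For $a<b\le k$, a *section over $(z,b)$* is a polynomial $F(t_{a+1},\dots,t_b)$ obtained from $Q/((2D)^kM(z))$ as follows. Assign $z$ to the first $a$ runs. For each $j$ with $a<j\le b$, substitute $t_j+D$ for all the variables in some subset of $J_j$, possibly empty. Fix every remaining variable at a value in $I$. There are finitely many sections, and by Theorem 3(a) each satisfies
$$|F|\le1\quad\text{on }[0,h]^{b-a},\qquad\text{where }h=n-1-2D\ge(1-\delta^2)n.\tag{5}$$

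For $\Lambda\ge0$, call $(z,b)$ *$(\Lambda,r)$-tame* if every section over it satisfies
$$\ln|F(t)|\le\Lambda\rho(t)\qquad\text{for all complex }t\text{ with }\|t\|\le r^2.$$
This property survives a decrease of $r$ or of $b$. Put
$$r_\ell=\delta^{3(L-\ell)-2}\sqrt n\quad(0\le\ell<L),\qquad c_j=2\sqrt{2\ln m_j}-10\sqrt{\ln T}.$$
Then $r_{\ell-1}=\delta^3r_\ell$, $r_{L-1}=\delta\sqrt n$ and $E\le\delta^3r_0$. Also $c_j>2$, because $m_j\ge T^{14}$ and $T\ge10^8$.

We claim that *if $z$ has length $a$, if $1\le b-a\le2^\ell$, and if $(z,b)$ is $(\Lambda,r_\ell)$-tame, then*
$$c_{a+1}+\dots+c_b\le(1+5\delta)(1+20\delta)^\ell\Lambda.\tag{6}$$
This will suffice. Indeed, by (5) and Theorem 3(b), the empty prefix with $b=k$ is $(\Lambda,r_{L-1})$-tame for $\Lambda=2(1+\delta)\deg Q/\sqrt n$. Since $k\le2^{L-1}$, inequality (6) then gives
$$W-5k\sqrt{n\ln T}\le(1+20\delta)^L\deg Q.$$

*One run.* Suppose that $b=a+1$ and that $(z,b)$ is $(\Lambda,r_0)$-tame. Assign $z$ to the first $a$ runs, and fix the variables after $J_b$ as in a point attaining $M(z)$. Then $f=\sigma_aQ/M(z)$ is a polynomial in the variables of $J_b$. It is positive on $I^{m_b}$, with maximum $1$. We shall apply Theorem 5(b) to $f$. Let $p$ be obtained from $f$ by fixing all variables but one in $I$. By $(*)$, $p(-1)<0$.

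Put $N=\lceil E^2/\delta^4\rceil$. Then
$$E\le\delta^2\sqrt N,\qquad D\le\delta^4N,\qquad2N+D\le r_0^2\le n.$$
Since $\rho(x-D)\le\rho(x)+\sqrt D$, tameness gives
$$\ln|p(x)|\le k\ln(2D)+\Lambda\big(\rho(x)+\delta^2\sqrt N\big)\qquad(|x|\le2N).$$
Write $p(N\sin^2w)=\sum_{l=0}^Da_l\cos2lw$. On the line $\operatorname{Im}w=\delta$, the point $x=N\sin^2w$ has $|x|\le2N$ and $\rho(x)\le\sqrt N\sinh\delta$. Computing the Fourier coefficients along this line gives
$$|a_l|\le2(2D)^k\exp\big(\delta(1+\delta+\delta^2)\Lambda\sqrt N-2l\delta\big).$$

Truncate the expansion at degree
$$d=\min\Big\{D,\ \big\lceil\tfrac12(1+3\delta)\Lambda\sqrt N+\sqrt N\,\big\rceil\Big\}\ge E,$$
and let $\eta$ be the maximum resulting error on $[-1,N]$. If $d=D$, then $\eta=0$. Each $x\in[-1,N]$ equals $N\sin^2w$ for some $w$ with $|\operatorname{Im}w|\le N^{-1/2}\le\delta^2$. So if $d<D$, then (4) gives
$$\ln\eta\le E+\delta(1+\delta+\delta^2)\Lambda\sqrt N-2d\delta(1-\delta).\tag{7}$$

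Since $d+\sqrt N\le\delta N$, Theorem 2(b) supplies measures $\nu$ and $\nu'$ for the degrees $d$ and $\lfloor E\rfloor$ respectively. They are supported in $I$, have total mass $1$, and agree on polynomials of degree at most $E$. Moreover $\|\nu'\|\le8$ and $\|\nu\|\le K$, where
$$K=\exp\frac{(d+3\sqrt N)^2}{2(1-\delta)N}\ge8.$$
Because $d\le\delta^4N$, we have $\ln(1+K)\le\delta^2d+10$. We also have $(1+3\delta)(1-\frac32\delta)\ge1+\delta+\delta^2$. So when $d<D$, inequality (7) yields
$$\ln\big((1+K)\eta\big)\le E+10-\delta\sqrt N\le-4E.$$
Comparing $p$ with its truncation, we find in either case that
$$\nu(p)\le p(-1)+(1+K)\eta\le e^{-4E}.$$

The measure $\nu$ does not depend on $p$, so Theorem 5(b) gives $K\ln K\ge m_b/T^4$. Put $Y=\sqrt{2\ln K}$. The definitions of $K$ and $d$ give $Y\le\frac12(1+5\delta)\Lambda+6$. Since $\ln\ln K\le Y$, we have $2\ln m_b\le(Y+1)^2+8\ln T$. Therefore
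$$\sqrt{2\ln m_b}\le\tfrac12(1+5\delta)\Lambda+7+\sqrt{8\ln T}\le\tfrac12(1+5\delta)\Lambda+5\sqrt{\ln T}.$$
Thus $c_b\le(1+5\delta)\Lambda$. This proves (6) for $b=a+1$ and every $\ell$.

*Several runs.* We use induction on $\ell$. Let $b-a\ge2$, and choose $c$ with $a<c<b$ so that $c-a$ and $b-c$ are at most $2^{\ell-1}$. Write $r=r_\ell$. The case already proved, applied to $(z,a+1)$, shows that $\Lambda\ge1$.

Let $\lambda$ be the least nonnegative number such that
$$\ln|F(t)|\le\lambda y\tag{8}$$
for all sections $F$ over $(z,c)$, all $y\in[\delta^2r,\delta r]$ and all $t\in[-y^2,0]^{c-a}$. Tameness gives $\lambda\le\Lambda$. By Theorem 4(b),
$$(z,c)\ \text{ is }\ (\lambda+13\delta\Lambda,\ r_{\ell-1})\text{-tame}.\tag{9}$$

We next use a point at which this growth is attained to slow the growth in the remaining runs. There are $y\in[\delta^2r,\delta r]$ and an integer point $x$ extending $z$ with the following properties:

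- $|Q(x)|\ge M(z)e^{\lambda y}$;
- within each of $J_{a+1},\dots,J_c$, the negative coordinates are equal and at least $-y^2$, and the other coordinates lie in $I$;
- all later coordinates lie in $I$.

Indeed, if $\lambda=0$, take a point attaining $M(z)$. If $\lambda>0$, then by compactness equality holds in (8) for some $F$, $y$ and $t$. Round $t$ by Theorem 3(a). The substituted values $t'_j+D$ then lie in $[-y^2,2D]\subseteq[-n,n-1]$, and the factor $(2D)^k$ in the definition of a section absorbs the loss.

Suppose that $Q(x)$ has sign $-\sigma_c$. Then $J_c$ contains no negative coordinate. Regard $-\sigma_cQ$ as a polynomial in the variables of $J_c$, divide it by its maximum on $I^{m_c}$, and apply Theorem 5(a). We obtain a point of the same form, with sign $\sigma_c$, at the cost of a factor $e^{-4E}$ in $|Q|$. Whichever sign $Q(x)$ has, we therefore obtain a prefix $z'$ of length $c$, of the form described, with
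$$M(z')\ge M(z)e^{\lambda y-4E}.$$

Every section $F'$ over $(z',b)$ can be written as
$$F'(t)=\frac{M(z)}{M(z')}\,F(t^\circ,t),$$
where $F$ is a section over $(z,b)$ and $t^\circ\in[-y^2-D,0]^{c-a}$. Since $y\ge\delta^2r_1\ge E/\delta^4$, we have $\rho(t^\circ)\le(1+\delta)y\le r$ and $4E\le\delta\Lambda y$. So whenever $\|t\|\le r^2$ and $\rho(t)\le y$, the tameness of $(z,b)$ gives
$$\ln|F'(t)|\le(1+\delta)\Lambda y-\lambda y+4E\le\big((1+2\delta)\Lambda-\lambda\big)y.$$
Also $|F'|\le1$ on $[0,r^2]^{b-c}$, by (5). Theorem 4(a) now shows that
$$(z',b)\ \text{ is }\ (\Lambda-\lambda+7\delta\Lambda,\ r_{\ell-1})\text{-tame}.\tag{10}$$

The constants in (9) and (10) have sum $(1+20\delta)\Lambda$. Applying the inductive hypothesis to both and adding gives (6), and Theorem 6 follows. ∎

REMARK. The proof has to use points beyond the immediate neighbourhood of the threshold. Put $w_j=2\prod_{i<j}(1+m_i)$, and take $p$ from Theorem 2(a) with $N=n+1$ and $B=w_{k+1}$. Since $\sum_{i<j}w_im_i=w_j-2$, the polynomial
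$$\sigma_0+\sum_{j=1}^k\sigma_jw_j\sum_{i\in J_j}p(x_i)$$
has the correct sign wherever all $x_i\ge-1$. For long runs its degree is at most $(1+o(1))\big(2n\sum_j\ln m_j\big)^{1/2}$, which is only about $W/\sqrt k$ when the runs are equal.

Some restriction on $k$ in Corollary 7 is necessary, since the same construction with $p$ vanishing on $\{0,\dots,n\}$, and with rapidly increasing weights, shows that every chain has order at most $n+1$. We do not know whether, for long runs, the order is $\Theta(W)$ whenever $W\le n$.
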